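\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*), align=left}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Dependence on Regularization in Adaptive-Metric\\ Outer Approximation for Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the adaptive-metric outer approximation algorithm for convex vector optimization depends on its regularization. With $q$ objectives and Tikhonov parameter $\varepsilon_0$, the known asymptotic bound on the Hausdorff error after $k$ cuts has order $\varepsilon_0^{-1/2}k^{-2/(q-1)}$, and the unregularized case has been open. We replace the factor $\varepsilon_0^{-1/2}$ by $\varepsilon_0^{-(q-2)/(2(q-1))}$. For $q\ge3$ the new bound is nonasymptotic and optimal up to a factor depending only on $q$. The analysis needs no bound on the condition number, and it settles the unregularized case in every dimension. For $q\le5$ the error is $O(k^{-(6-q)/(2(q-1))})$ and this exponent is best possible. For $q\ge6$ the algorithm can fail to converge. Thus the rate $O(k^{-2/(q-1)})$ survives without regularization on all problems if and only if $q=2$. For $q\le5$ it also survives whenever the boundary of the target set has a positively curved piece, because the cut-normals are then forced to disperse.
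\end{abstract}

\section{Introduction}

A convex vector optimization problem (CVOP) asks to minimize a map $\Gamma:X\to\R^q$ with respect to the order induced by a cone $C$. All attainable trade-offs are recorded in the \emph{upper image}
\[
P:=\Gamma(X)+C,
\]
and solving the problem amounts to approximating this convex set. Outer approximation algorithms enclose it in a polyhedron and remove the excess by supporting halfspaces. They go back to Benson~\cite{Benson} in the linear case and to~\cite{ESS,LRU} in the convex case.

Ararat, Ulus and Umer~\cite{AUU22,AUU24} generate each cut by projecting a vertex of the current polytope $A_k$ onto a compact slice $A$ of $P$. For Euclidean projections of farthest vertices, they prove that the Hausdorff error $E_k$ is $O(k^{-2/(q-1)})$. Alshahrani~\cite{Als} lets the metric learn from the earlier unit cut-normals $u_i$: iteration $k$ measures distances with the matrix
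\begin{equation}\label{eq:M}
M_k=\varepsilon_0I+\Sigma_k,\qquad \Sigma_k:=\frac1k\sum_{i<k}u_iu_i^\top .
\end{equation}
The main theorem of that paper \cite[Theorem~14]{Als} gives, for the Euclidean error,
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}k^{\frac2{q-1}}E_k\ \le\ 16R\Bigl(\frac{q\pi_q}{\pi_{q-1}}\Bigr)^{\frac2{q-1}}\sqrt{\frac{1+\varepsilon_0}{\varepsilon_0}},
\end{equation}
where $R$ is the circumradius of $A$ and $\pi_q$ is the volume of the unit ball. The proof uses only a uniform bound on the condition number of $M_k$, and the estimate is lost as $\varepsilon_0\to0$. It is asked in~\cite{Als} whether the exponent survives without regularization, and how the constant can be reduced. We answer both questions for the metric~\eqref{eq:M}.

The order $k^{-2/(q-1)}$ for arbitrary convex bodies is due to Dudley~\cite{Dudley} and to Bronshtein and Ivanov~\cite{BI}. Iterative schemes attaining it were developed by Kamenev~\cite{Kamenev}; see also \cite[Chapter~8]{LBK} and, for the plane, Rote~\cite{Rote}. Arya, da~Fonseca and Mount~\cite{AFM} and Arya and Mount~\cite{AM} proved that thin bodies admit smaller approximating polytopes. For the norm-minimization algorithm, the Euclidean rate has been extended to fixed $\ell_p$-norms~\cite{AlsP} and to batches of cuts~\cite{AlsB}. To our knowledge, \eqref{eq:old} is the best available estimate for the metric~\eqref{eq:M}, and no earlier result covers a metric that degenerates during the run.

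Our starting point is that the metric~\eqref{eq:M} can be ill-conditioned only when most cut-normals lie near a hyperplane. The cuts may then be shallow, but there is also less room for them, and the two effects partly cancel. We quantify this with three borrowed tools. The first is the packing argument behind \cite{Dudley,BI,Kamenev,AUU24,Als}, which we make anisotropic through Minty's parametrization of monotone sets~\cite{Minty}. The second is the division of a run into phases by doubling of a determinant, as in the linear bandit algorithms of~\cite{APS}. The third, used for lower bounds, is the resisting oracle method of Nemirovsky and Yudin~\cite{NY}.

We make four contributions.
\begin{enumerate}
\item (Section~\ref{sec:conv}, Theorems~\ref{thm:main} and~\ref{thm:plane}) The factor $\varepsilon_0^{-1/2}$ in~\eqref{eq:old} can be replaced by $\varepsilon_0^{-(q-2)/(2(q-1))}$. It disappears for two objectives and becomes $\varepsilon_0^{-1/4}$ for three. Both theorems allow the regularization to decay or to be absent. For $q\ge3$ the estimate is nonasymptotic and uniform in the initial polytope.
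\item (Section~\ref{sec:worst}, Theorem~\ref{thm:sharp}) For every $q\ge3$ and $\varepsilon_0\in(0,1]$, this estimate is attained for all large $k$, up to a factor depending only on $q$.
\item (Section~\ref{sec:worst}, Theorems~\ref{thm:fail} and~\ref{thm:slow}) The resulting exponents for the unregularized algorithm are exact, and convergence can fail from six objectives on:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$q$ & $2$ & $3$ & $4$ & $5$ & $\ge6$\\
\midrule
worst-case exponent of $k$, fixed $\varepsilon_0$ & $-2$ & $-1$ & $-2/3$ & $-1/2$ & $-2/(q-1)$\\
worst-case exponent of $k$, unregularized & $-2$ & $-3/4$ & $-1/3$ & $-1/8$ & no convergence\\
\bottomrule
\end{tabular}
\end{center}
\item (Section~\ref{sec:conv}, Corollary~\ref{cor:disp}) If $q\le5$ and the boundary of $A$ has a positively curved piece, then $\lmin(\Sigma_k)$ is eventually bounded away from zero. The rate $O(k^{-2/(q-1)})$ then holds with an asymptotic constant independent of the regularization. Such dispersion was observed numerically in~\cite{Als}.
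\end{enumerate}
These results use the averaging structure of~\eqref{eq:M}, whereas \cite[Theorem~14]{Als} applies to any uniformly conditioned sequence of metrics. We do not optimize constants that depend only on $q$.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:frame} describes the algorithm and its cuts. Upper bounds are proved in Section~\ref{sec:conv} and lower bounds in Section~\ref{sec:worst}. Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

Throughout, $q\ge2$ and $d:=q-1$. We write $\|\cdot\|$ for the Euclidean norm, $\delta_H$ for the Euclidean Hausdorff distance, $y^{(l)}$ for the $l$th coordinate of $y$, $e_l$ for the coordinate vectors, and $\one$ for the all-ones vector. A matrix $G\succ0$ defines the norm $\|y\|_G:=\sqrt{y^\top Gy}$, whose dual is $\|\cdot\|_{G^{-1}}$. A \emph{convex body} is a compact convex set with nonempty interior. As in~\cite{Als}, normals point inward and
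\[
h_B(u):=\min_{y\in B}u^\top y .
\]
The normal cone of $B$ at $v$ consists of the $u$ with $u^\top v=h_B(u)$. For convex bodies $B\subseteq B'$ we have $\delta_H(B,B')=\max_{\|u\|=1}(h_B-h_{B'})(u)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $q$, unless stated otherwise.

\begin{assumption}[Standing hypotheses]\label{ass:standing}
The cone $C\subset\R^q$ is polyhedral, solid and pointed. The feasible set $X$ is a convex body in a Euclidean space, and $\Gamma:X\to\R^q$ is continuous and $C$-convex.
\end{assumption}

Let $C^+$ be the dual cone. Choose $\bar w\in\inte C^+$ and $\gamma\in\R$ so that $\Gamma(X)$ lies in the interior of $S(\gamma):=\{y:\bar w^\top y\le\gamma\}$. The \emph{slice} $A:=P\cap S(\gamma)$ is a convex body with $P=A+C$. We let $R$ be the radius of any Euclidean ball containing $A$.

Our upper bounds hold for every convex body $A$. The next lemma will show that the bodies in our lower bounds come from CVOPs.

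\begin{lemma}[Realizability]\label{lem:real}
Let $\gamma'<\gamma$, let $Y\subset S(\gamma')$ be nonempty, compact and convex, and put $D:=(Y+C)\cap S(\gamma)$. Every convex body $A$ with $D\setminus S(\gamma')\subseteq A\subseteq D$ is the slice of a problem that satisfies Assumption~\ref{ass:standing} with the cone $C$.
\end{lemma}

\begin{proof}
Fix $\gamma''\in(\gamma',\gamma)$. Let $X:=A\cap S(\gamma'')$, which is a convex body, and let $\Gamma$ be the identity. The set $P':=A\cup\{y\in Y+C:\bar w^\top y\ge\gamma\}$ is closed. It is convex because a segment joining its two parts stays in $Y+C$ and meets the level $\gamma$ at a point of $A$. It contains a translate of $C$, so $P'=P'+C\supseteq X+C$. Conversely, write $y\in P'\setminus X$ as $y_0+z$ with $y_0\in Y$ and $z\in C$. The segment from $y_0$ to $y$ meets the level $\gamma''$ at a point of $X$, so $y\in X+C$. Hence $P=P'$ and $P\cap S(\gamma)=A$.
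\end{proof}

\section{Adaptive-Metric Framework}\label{sec:frame}

\subsection{The Algorithm with General Regularization}

Multiplying the metric by a positive number does not affect the algorithm, so we use sums instead of averages. Start from a polytope $A_0\supseteq A$. Iteration $k\ge0$ uses the matrix
\[
G_k:=W_k+\sum_{i<k}u_iu_i^\top .
\]
It selects a vertex $v_k$ of $A_k$ whose $G_k$-distance $s_k$ from $A$ is largest. If $s_k=0$, then $A_k=A$ and the algorithm stops. Otherwise the norm-minimizing scalarization returns the $G_k$-nearest point $y_k\in A$ to $v_k$, and
\[
z_k:=y_k-v_k,\qquad u_k:=\frac{G_kz_k}{\|G_kz_k\|},\qquad A_{k+1}:=\{y\in A_k:u_k^\top y\ge u_k^\top y_k\}.
\]
The optimality condition for the projection says that $u_k^\top y_k=h_A(u_k)$, so $A\subseteq A_{k+1}$. We call this sequence of iterations the \emph{run for $A$}. Its error $E_k:=\delta_H(A_k,A)$ is nonincreasing, and is set to zero after termination.

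\begin{assumption}[Regularization]\label{ass:W}
We have $0\prec W_0\preceq W_1\preceq\cdots$, and there is $k_0\ge2$ with $W_k\preceq kI$ for all $k\ge k_0$.
\end{assumption}

This assumption is in force throughout. It implies
\begin{equation}\label{eq:top}
G_0\preceq G_1\preceq\dots\preceq G_k\preceq2kI\qquad(k\ge k_0).
\end{equation}
The algorithm of~\cite{Als} with $\varepsilon_0\in(0,1]$ is the case $W_k=\varepsilon_0\max\{k,1\}I$, $k_0=2$. (For $\varepsilon_0>1$, the last factor of~\eqref{eq:old} is already below $\sqrt2$.) We call the algorithm \emph{unregularized} if $W_k$ is a constant matrix $W\succ0$. Some starting matrix is needed because $\Sigma_k$ is singular for $k<q$. If $W$ is the sum of $uu^\top$ over the unit facet normals of $A_0$, then $G_k$ is a multiple of the plain second-moment matrix of all normals, the initial ones included.

\subsection{Dual Description of the Cuts}

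The \emph{gap function} $\phi_k:=h_A-h_{A_k}$ is nonnegative, positively homogeneous, and nonincreasing in $k$.

\begin{lemma}[Dual selection rule]\label{lem:dual}
We have $s_k=\max_{u\ne0}\phi_k(u)/\|u\|_{G_k^{-1}}$, and hence $s_k\ge\sqrt{\lmin(G_k)}\,E_k$. If $s_k>0$, then
\[
\phi_k(u_k)=u_k^\top z_k=s_k\|u_k\|_{G_k^{-1}},
\]
and $u_k$ lies in the normal cone of $A_k$ at $v_k$.
\end{lemma}

\begin{proof}
The distance to $A$ is convex, so all of $A_k$ is within $G_k$-distance $s_k$ of $A$. Thus $\phi_k(u)\le s_k\|u\|_{G_k^{-1}}$ for every $u$. If $s_k>0$, then $\phi_k(u_k)\ge u_k^\top(y_k-v_k)=s_k\|u_k\|_{G_k^{-1}}$, because $u_k$ is a positive multiple of $G_kz_k$. Equality follows, and it forces $u_k^\top v_k=h_{A_k}(u_k)$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $i<j$, and let $p_i,p_j$ be positive multiples of $u_i,u_j$ with $\|p_i-p_j\|_{G_j^{-1}}\le\frac12\|p_j\|_{G_j^{-1}}$. Then
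\[
(p_i-p_j)^\top(y_j-y_i)\ \ge\ \tfrac12\phi_j(p_j)=\tfrac12s_j\|p_j\|_{G_j^{-1}}.
\]
\end{lemma}

\begin{proof}
The vertex $v_j$ satisfies the cut made at iteration $i$. Hence
\[
p_i^\top(y_j-y_i)\ge p_i^\top z_j\ge p_j^\top z_j-\|p_i-p_j\|_{G_j^{-1}}\|z_j\|_{G_j}\ge\tfrac12s_j\|p_j\|_{G_j^{-1}}.
\]
Add the inequality $p_j^\top(y_i-y_j)\ge0$, which holds because $y_i\in A$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We first bound the number of iterations during which the metric stays nearly constant. Summing this bound gives the main theorem. Two objectives need a further argument, and we close the section with dispersion.

\subsection{Packing in a Nearly Constant Metric}

The following count uses Minty's change of variables~\cite{Minty}, with a separate scale in each coordinate. An isotropic relative of its key inequality is \cite[Lemma~7]{AlsP}.

\begin{lemma}[Anisotropic packing]\label{lem:pack}
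Let $(p_i,y_i)\in\R^d\times\R^d$ satisfy $(p_i-p_j)^\top(y_j-y_i)\ge\Delta>0$ for all $i\ne j$. Suppose that, for each $l$, the numbers $p_i^{(l)}$ lie in an interval of length $\alpha_l$ and the numbers $y_i^{(l)}$ in an interval of length $\beta_l$. Then there are at most $\prod_{l=1}^d\bigl(1+\sqrt{d\alpha_l\beta_l/\Delta}\bigr)$ pairs.
\end{lemma}

\begin{proof}
We may assume $\alpha_l,\beta_l>0$. Put $\xi_i^{(l)}:=\sqrt{\beta_l/\alpha_l}\,p_i^{(l)}-\sqrt{\alpha_l/\beta_l}\,y_i^{(l)}$. The points $\xi_i$ lie in a box with sides $2\sqrt{\alpha_l\beta_l}$. Applying $(a+b)^2\ge4ab$ in each coordinate gives $\|\xi_i-\xi_j\|^2\ge4\Delta$. So a half-open cube of side $2\sqrt{\Delta/d}$ contains at most one of them.
\end{proof}

\begin{proposition}[Length of a phase]\label{prop:phase}
Let $k\ge k_0$ and $0\le a<b\le k$, with $\det G_b\le2\det G_a$. Suppose that $s_i\ge s$ for $a\le i<b$, where $0<s\le R\sqrt{\lmin(G_a)}$. Then
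\begin{equation}\label{eq:phase}
\Bigl(\frac{b-a}{k}\Bigr)^{2d+5}\lesssim k^{-5}\Bigl(\frac Rs\Bigr)^{2d}\det G_a .
\end{equation}
\end{proposition}

\begin{proof}
Put $N:=b-a$, and choose orthonormal coordinates with $G_a=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$.

\emph{Step 1 (localizing the normals).} All eigenvalues of $G_a^{-1}G_b$ are at least one, so
\[
\sum_{a\le i<b}\|u_i\|_{G_a^{-1}}^2\le\tr(G_a^{-1}G_b-I)\le\det(G_a^{-1}G_b)-1\le1 .
\]
Hence $\|u_i\|^2_{G_a^{-1}}\le2/N$ for at least $N/2$ indices. Among them there is a set $J$ of at least $N/(4q)$ indices for which a coordinate of largest modulus of $u_i$ has the same position $m$ and the same sign. For $i\in J$ put $p_i:=u_i/|u_i^{(m)}|$. Then $1\le\|p_i\|\le\sqrt q$, and $|p_i^{(l)}|\le\sqrt{2q\lambda_l/N}$ for all $l$. Taking $l=m$ gives $\lambda_m\ge N/(2q)$.

\emph{Step 2 (packing).} The $p_i$ have a common $m$th coordinate. In the other $d$ coordinates they are covered by at most $(1+8q\sqrt{k/N})^d$ boxes with sides $\alpha_l:=\sqrt{\lambda_l/(8qk)}$. If $i<j$ and $p_i,p_j$ share a box, then by~\eqref{eq:top},
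\[
\|p_i-p_j\|^2_{G_j^{-1}}\le\|p_i-p_j\|^2_{G_a^{-1}}\le\frac1{8k},\qquad\|p_j\|^2_{G_j^{-1}}\ge\frac1{2k}.
\]
Lemma~\ref{lem:sep} gives $(p_i-p_j)^\top(y_j-y_i)\ge s/\sqrt{8k}$, and coordinate $m$ contributes nothing to this product. By Lemma~\ref{lem:pack} with $\beta_l=2R$, and since $R\sqrt{\lambda_l}/s\ge1$, the number of indices in one box is
\[
\lesssim\prod_{l\ne m}\Bigl(\frac{R\sqrt{\lambda_l}}s\Bigr)^{1/2}=\Bigl(\frac Rs\Bigr)^{d/2}\Bigl(\frac{\det G_a}{\lambda_m}\Bigr)^{1/4}.
\]
Therefore $N\lesssim(k/N)^{d/2}(R/s)^{d/2}(\det G_a/N)^{1/4}$. Taking fourth powers gives~\eqref{eq:phase}.
\end{proof}

\subsection{Convergence Rate}

\begin{theorem}[Convergence rate without uniform conditioning]\label{thm:main}
For $q\ge3$ there is a constant $c_q$, depending only on $q$, with the following property. Let $k\ge k_0$, suppose $E_k>0$, and put $\vartheta_k:=\sqrt{\lmin(G_{\lfloor k/2\rfloor})/(2k)}$. Then
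\begin{equation}\label{eq:main}
\min\{E_k,R\}\ \le\ c_q\,R\,\vartheta_k^{-\frac{q-2}{q-1}}\,k^{-\frac2{q-1}}.
\end{equation}
In particular, the following bounds hold.
\begin{enumerate}
\item If $W_k=\varepsilon_0\max\{k,1\}^{1-\alpha}I$ with $\varepsilon_0\in(0,1]$ and $\alpha\in[0,1]$, then for all $k\ge2$,
\[
\min\{E_k,R\}\lesssim R\,(\varepsilon_0k^{-\alpha})^{-\frac{q-2}{2(q-1)}}\,k^{-\frac2{q-1}}.
\]
The metric~\eqref{eq:M} is the case $\alpha=0$.
\item For every regularization, including the unregularized case, and all $k\ge k_0$,
\[
\min\{E_k,R\}\lesssim R\,\lmin(W_0)^{-\frac{q-2}{2(q-1)}}\,k^{-\frac{6-q}{2(q-1)}}.
\]
\end{enumerate}
\end{theorem}

Each right-hand side bounds $E_k$ itself as soon as it is smaller than $R$.

\begin{proof}
Write $E:=\min\{E_k,R\}$, $\vartheta:=\vartheta_k\le1$ and
\[
\Xi:=k^{-4}(R/E)^{2d}\vartheta^{2-2d}.
\]
Inequality~\eqref{eq:main} is equivalent to $\Xi\gtrsim1$.

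\emph{Step 1 (phases).} For $\lfloor k/2\rfloor\le i\le k$, the numbers $D_i:=\det G_i/(2k)^q$ are nondecreasing and lie in $[\vartheta^{2q},1]$. A \emph{phase} is a nonempty set of the form $\{i:2^{-m-1}<D_i\le2^{-m}\}$. It is an interval $\{a,\dots,b\}$ with $\det G_b\le2\det G_a$. Since $d\ge2$, the number of phases is at most
\[
1+2q\log_2(1/\vartheta)\lesssim\vartheta^{-1/2}\le k\,\Xi^{1/4}.
\]

\emph{Step 2 (one phase).} By Lemma~\ref{lem:dual}, Proposition~\ref{prop:phase} applies to each phase with $a<b$, with $s=E\sqrt{\lmin(G_a)}$. By~\eqref{eq:top} we have $\lmin(G_a)\ge2k\max\{\vartheta^2,D_a\}$. Consequently,
\[
\Bigl(\frac{b-a}k\Bigr)^{2d+5}\lesssim k^{-4}\Bigl(\frac RE\Bigr)^{2d}\frac{D_a}{\max\{\vartheta^2,D_a\}^d}\le\Xi\,\min\Bigl\{\frac{D_a}{\vartheta^2},\frac{\vartheta^2}{D_a}\Bigr\}.
\]

\emph{Step 3 (summation).} The values $D_a$ of different phases lie in different dyadic intervals. Summing two geometric series gives $\sum(b-a)\lesssim k\,\Xi^{1/(2d+5)}$. The phases contain at least $k/2$ indices in total, so $1\lesssim\Xi^{1/(2d+5)}+\Xi^{1/4}$. Hence $\Xi\gtrsim1$.

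Finally, (i) follows from $\vartheta_k^2\ge\varepsilon_0k^{-\alpha}/6$, and (ii) from $\vartheta_k^2\ge\lmin(W_0)/(2k)$.
\end{proof}

\subsection{Two Objectives}

For $d=1$, one of the series in Step~3 is no longer geometric, and that argument loses a logarithmic factor. We remove it by showing that a range of directions containing few old normals cannot quickly receive many new ones.

\begin{theorem}[A constant independent of the regularization]\label{thm:plane}
If $q=2$, then $\limsup_{k\to\infty}k^2E_k\le c_2R$, where $c_2$ is an absolute constant.
\end{theorem}

\begin{proof}
Assume that the run is infinite. Put $\nu_i(u):=\sqrt{\det G_i}\,\|u\|_{G_i^{-1}}$. This is the $G_i$-norm of $u$ rotated by a right angle, so it is nondecreasing in $i$. Thus $\rho_i:=\max_{u\ne0}\phi_i(u)/\nu_i(u)$ is nonincreasing. The maximum is attained at $u_i$, and $E_k\le\rho_k\sqrt{2k}$ for $k\ge k_0$. We show that, for all large even $k=2a$,
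\begin{equation}\label{eq:dich}
\rho_a\le8\rho_k\quad\Longrightarrow\quad\rho_k\lesssim Rk^{-5/2}.
\end{equation}
This suffices. It shows that $r_k:=\rho_kk^{5/2}$ satisfies $r_{2a}\le\max\{r_a/\sqrt2,cR\}$ for large $a$, with $c$ absolute. So $r_k\le cR$ for all large powers of two, and monotonicity of $\rho_k$ covers the other $k$.

Suppose $\rho_a\le8\rho_k$. Choose orthonormal coordinates with $G_a=\operatorname{diag}(\lambda_1,\lambda_2)$ and $\lambda_1\le\lambda_2$. Then $k/4\le\lambda_2\le k$. Put
\[
\theta:=\sqrt{\lambda_1/\lambda_2},\qquad\sigma:=\rho_k\sqrt{\lambda_2},\qquad K:=\sqrt{R/\sigma}.
\]
We must show $k\lesssim K$, so we may assume $K\le k$. Rescale each $u_i$ to a point $p_i$ on the boundary of $[-1,1]^2$. On this boundary, $\omega(p):=\max\{|p^{(1)}|,\theta\}$ satisfies $\omega\le\nu_a/\sqrt{\lambda_2}\le\sqrt2\,\omega$. Hence
\begin{equation}\label{eq:two}
\phi_a\le12\sigma\omega,\qquad\phi_i(p_i)\ge\sigma\omega(p_i)\quad(a\le i<k).
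\end{equation}
Call $p_i$ \emph{old} if $i<a$ and \emph{new} if $a\le i<k$. The $p_i$ are distinct, since the gap vanishes at a normal already used.

\emph{Step 1 (segments).} For $m=0,\dots,\lfloor\log_2(1/\theta)\rfloor$ put $t:=2^m\theta$. Cover the set $\{t\le\omega\le2t\}$ by a bounded number of segments inside it, each of length at most $t/6$. Fix such a segment $S$, with unit direction $\tau$, and put $\xi_i:=\tau^\top y_i$. For new $p_i,p_j\in S$ with $i<j$,
\[
\nu_j(p_i-p_j)\le\sqrt{2k}\,t/6\le\tfrac12t\sqrt{k/4}\le\tfrac12\nu_j(p_j).
\]
By Lemmas~\ref{lem:sep} and~\ref{lem:pack} and~\eqref{eq:two}, the number of new $p_i$ in a subsegment of length $\alpha$, with $\xi_i$ in an interval of length $\beta$, is at most
\begin{equation}\label{eq:seg}
1+\sqrt{2\alpha\beta/(\sigma t)}.
\end{equation}
In particular, $S$ contains at most $1+K$ new normals.

\emph{Step 2 (segments with $m\ge1$).} An old normal in $S$ has $(u_i^{(1)})^2\ge t^2/2$, while $\sum_{i<a}(u_i^{(1)})^2\le\lambda_1\le\theta^2k$. Let $n_0$ be the number of edges of $A_0$. The edge normals of $A_a$ therefore divide $S$ into
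\[
n\le2k4^{-m}+n_0+1
\]
pieces, on each of which $h_{A_a}$ is affine. For large $k$ we have $\zeta:=n/k\le1$. Assign every new normal in $S$ to one piece containing it.

Consider a piece of length $\alpha$. On it, $\phi_a$ is concave and takes values in $[0,24\sigma t]$. At points whose distance from both endpoints is at least $\zeta\alpha$, its supergradients have modulus at most $24\sigma t/(\zeta\alpha)$. Now $\xi_i$ is a supergradient of $h_A|_S$ at $p_i$. So for new normals at such points, the $\xi_i$ lie in an interval of length $48\sigma t/(\zeta\alpha)$. By~\eqref{eq:seg} there are $\lesssim\zeta^{-1/2}$ of them. The number of other new normals of the piece is $\lesssim1+\sqrt{\zeta\alpha\beta/(\sigma t)}$, where $\beta$ is the length of the range of the $\xi_i$ on the piece. By concavity, the $\xi_i$ are monotone along $S$, so these lengths sum to at most $2R$. By the Cauchy--Schwarz inequality, the number of new normals in $S$ is
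\[
\lesssim n\zeta^{-1/2}+\zeta^{1/2}K\le2\sqrt{nk}.
\]

\emph{Step 3 (summation).} Using Step~1 for $m<m_0$ and Step~2 for $m\ge m_0\ge1$, we obtain
\[
k\lesssim m_0(1+K)+2^{-m_0}k+\sqrt{(n_0+1)k}\,\log(2/\theta).
\]
The last term is $o(k)$, because $\theta^2\ge\lmin(W_0)/k$. Taking $m_0$ to be a large absolute constant gives $k\lesssim K$ for large $k$. This proves~\eqref{eq:dich}.
\end{proof}

\subsection{Dispersion of the Cut-Normals}

\begin{definition}[Curved body]
A convex body $A$ is \emph{curved} if there are $r>0$ and a set $U$ of unit vectors, of positive spherical measure, such that for each $u\in U$ some ball of radius $r$ inside $A$ touches the hyperplane $\{y:u^\top y=h_A(u)\}$.
\end{definition}

This holds, for example, if some open piece of the boundary is of class $C^2$ with positive Gaussian curvature.

\begin{lemma}[Accuracy forces spreading]\label{lem:cover}
Let $A\subset\R^q$ be curved. Let $A_k\supseteq A$ be the intersection of the polytope $A_0$ with any $k$ halfspaces, with unit normals $u_i$, and put $E:=\delta_H(A_k,A)$. Then $E>0$. Moreover, there are $c_A>0$, depending only on $A$, and $E^*\in(0,1]$, depending only on $A$ and $A_0$, such that
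\[
\lmin\Bigl(\sum_{i<k}u_iu_i^\top\Bigr)\ge c_AE^{-(q-1)/2}\qquad\text{whenever }E\le E^* .
\]
\end{lemma}

\begin{proof}
A curved body is not a polytope, so $E>0$. Let $u\in U$, and let $y$ be the point of contact of the corresponding ball. The point $y-2Eu$ is not in $A_k$. It violates a defining inequality of $A_k$, with unit normal $w$ say, which the ball satisfies. Thus $w^\top(y-2Eu)<w^\top(y+ru)-r$, and this gives $\|w-u\|^2<4E/r$.

Choose $\tau>0$ so that every band $\{u:|u^\top\xi|\le2\tau\}$, $\|\xi\|=1$, has at most half the measure of $U$. The part of $U$ outside a band is covered by caps of radius $2\sqrt{E/r}$ around defining normals $w$. If $2\sqrt{E/r}\le\tau$, the normals needed satisfy $|w^\top\xi|\ge\tau$, and there are at least $cE^{-(q-1)/2}$ of them, where $c>0$ depends only on $A$. For small $E$, at most half of them come from $A_0$. Hence $\sum_{i<k}(u_i^\top\xi)^2\ge\frac12c\tau^2E^{-(q-1)/2}$.
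\end{proof}

The left-hand side is at most $k$, so the lemma also recovers the classical fact that the order $k^{-2/(q-1)}$ cannot be improved on curved bodies.

\begin{corollary}[Self-regularization]\label{cor:disp}
Let $q\le5$ and let $A$ be curved. There is $c>0$, depending only on $A$, such that for every $A_0$ and every regularization,
\[
\liminf_{k\to\infty}\lmin(\Sigma_k)\ge c,\qquad\limsup_{k\to\infty}k^{\frac2{q-1}}E_k\le\frac1c .
\]
\end{corollary}

\begin{proof}
For $q=2$, combine Theorem~\ref{thm:plane} with Lemma~\ref{lem:cover}. Let $3\le q\le5$ and put $\chi_k:=\lmin(\Sigma_k)$. By Theorem~\ref{thm:main}(ii), $E_k\to0$. Also $\vartheta_k^2\ge\chi_{\lfloor k/2\rfloor}/6$. For large $k$, Lemma~\ref{lem:cover} and~\eqref{eq:main} give $\chi_k>0$ and
\[
\chi_k\ge c_AE_k^{-d/2}/k\ge c'\chi_{\lfloor k/2\rfloor}^{(q-2)/4},
\]
with $c'>0$ depending only on $A$. Since $(q-2)/4<1$, iteration yields $\liminf\chi_k\ge(c')^{4/(6-q)}$. Inserting this in~\eqref{eq:main} gives the second claim.
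\end{proof}

\section{Worst-Case Problems}\label{sec:worst}

Our three constructions share one mechanism. We keep the cut-normals nearly orthogonal to a fixed direction, so that the metric underestimates distances in that direction. We then remove a corner of the body that the algorithm fails to notice. In this section, ties between vertices are broken by an arbitrary fixed total order on $\R^q$, such as the lexicographic order.

\subsection{Changing the Body without Changing the Run}

\begin{lemma}[Enlargement]\label{lem:enlarge}
Let $A_k$ be produced by the run for $B$, and let $B'$ be a convex body with $B\subseteq B'\subseteq A_k$. Then the runs for $B$ and $B'$ have the same $v_i,y_i,u_i,s_i$ for $i<k$.
\end{lemma}

\begin{proof}
Use induction on $i$. The point $y_i$ is the $G_i$-nearest point to $v_i$ in the halfspace added at iteration $i$. This halfspace contains $B'$, and $y_i\in B'$. So $v_i$ keeps its distance and its projection. No other distance increases, and hence $v_i$ is selected again.
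\end{proof}

\begin{lemma}[Hidden corner]\label{lem:hidden}
Let $B\subseteq A_0$ be a convex body, let $g,e$ be unit vectors with $g^\top e>0$, and let $v$ be the unique minimizer of $g^\top y$ over $A_0$. For $\eta>0$ put $T:=\{y\in A_0:g^\top(y-v)<\eta\,g^\top e\}$, and suppose that
\begin{equation}\label{eq:corner}
T\cup(T+\eta e)\subseteq B.
\end{equation}
If the run for $B$ satisfies $\eta\|e\|_{G_i}<s_i$ for all $i<k$, then the run for the convex body $A:=B\setminus T$ has the same first $k$ iterations, and $\delta_H(A_k,A)\ge\eta\,g^\top e$.
\end{lemma}

\begin{proof}
The sets $T$ and $T+\eta e$ are disjoint, so $T+\eta e\subseteq A$. Suppose that the runs agree before iteration $i<k$. Let $v'$ be a vertex of $A_i$, and let $y$ be its $G_i$-projection onto $B$. If $y\notin T$, then $y$ is also its projection onto $A$. If $y\in T$, then $v'=y$, because $T\subseteq B$ is relatively open in $A_0$. In that case $v'+\eta e\in A$, so the distance from $v'$ to $A$ is less than $s_i$. Iteration $i$ is therefore unchanged. Finally, $v\in B\subseteq A_k$, and its Euclidean distance from $A$ is at least $\eta\,g^\top e$.
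\end{proof}

Suppose that $e$ is a feasible direction of $A_0$ at a vertex $v$, and that $B$ contains a neighborhood of $v$ relative to $A_0$. Then any unit vector $g$ in the interior of the normal cone at $v$ has $g^\top e>0$, and~\eqref{eq:corner} holds for all small $\eta$.

For $p\in\R^d$, $y\in\R^q$ and a convex body $B$, we write
\[
\hat p:=(p,1),\qquad\ell_y(p):=-\hat p^\top y,\qquad f_B(p):=\max_{y\in B}\ell_y(p).
\]
The function $f_B$ is convex, and in the run for $B$ we have $\phi_i(\hat p)=f_{A_i}(p)-f_B(p)$. From now on, if $u_i^{(q)}>0$, then $p_i\in\R^d$ denotes the point for which $\hat p_i$ is a multiple of $u_i$.

\subsection{Fixed Regularization}

\begin{theorem}[Optimal dependence on $\varepsilon_0$]\label{thm:sharp}
Let $q\ge3$ and $\varepsilon_0\in(0,1]$. For every sufficiently large $k$ there are a problem satisfying Assumption~\ref{ass:standing} and an initial polytope, both depending on $k$, for which the algorithm with the metric~\eqref{eq:M} has
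\[
E_k\gtrsim R\,\varepsilon_0^{-\frac{q-2}{2(q-1)}}\,k^{-\frac2{q-1}},
\]
where $R$ is the circumradius of the slice.
\end{theorem}

\begin{proof}
Put $t:=\sqrt{\varepsilon_0}/2$, $n:=\lceil(k/\sqrt t)^{1/d}\rceil$ and $\Delta:=1/(16n^2)\asymp t^{1/d}k^{-2/d}$. Throughout, $k$ is large in terms of $q$ and $t$.

\emph{Step 1 (a polytope with many disjoint corners).} Let $(\tau_l,n_l):=(1,n)$ for $l<d$, and $(\tau_d,n_d):=(t,\lceil n\sqrt t\rceil)$. Let $\psi_l$ be the convex piecewise linear function on $[-1,2]$ that vanishes on $[-t,0]$ and whose slope increases by $1$ at $-t$, $0$ and $\tau_l$, and by $1/n_l$ at $j\tau_l/n_l$ for $0<j<n_l$. Put $f(p):=\sum_l\psi_l(p^{(l)})$ and
\[
P_0:=\{y:\ell_y\le f\text{ on }[-1,2]^d\},\qquad C:=\{y:\ell_y\le0\text{ on }[-1,2]^d\},\qquad\bar w:=e_q .
\]
The breakpoints divide $[-1,2]^d$ into boxes, which we call cells. The polyhedron $P_0$ has recession cone $C$ and one vertex $v_\sigma$ for each cell $\sigma$, determined by $\ell_{v_\sigma}=f$ on $\sigma$. The normal cone at $v_\sigma$ is generated by $\{\hat p:p\in\sigma\}$, and $\|v_\sigma\|\lesssim1$.

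The cells in $\Pi:=[0,1]^{d-1}\times[0,t]$ are called \emph{fine}. They are congruent, and there are at least $k$ of them. We also use the cells $\sigma_0:=[-t,0]^d$ and $\sigma_*:=[-t,0]^{d-1}\times[t,2]$. For each of these cells, with center $c_\sigma$, put $g_\sigma(y):=\hat c_\sigma^\top(y-v_\sigma)$. Let $\Delta_\sigma:=\Delta$ for fine cells, and $\Delta_\sigma:=t/4$ for $\sigma_0$ and $\sigma_*$. At any other vertex of $P_0$, the value of $g_\sigma$ is at least half of some side of $\sigma$ times a slope increase at an end of that side. Since $n_d\le2n\sqrt t$, this is at least $2\Delta_\sigma$.

We have $c_\sigma\in\frac58[-1,2]^d$, so $\hat c_\sigma^\top z\ge\frac38z^{(q)}$ for $z\in C$. Hence there is $\gamma$, depending only on $q$, such that $S(\gamma-1)$ contains all vertices of $P_0$ and all the sets $\{y\in P_0:g_\sigma(y)\le1\}$. Let $A_0:=P_0\cap S(\gamma)$, which has diameter $\lesssim1$, and define the corners
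\[
T_\sigma:=\{y\in A_0:g_\sigma(y)<\Delta_\sigma\}.
\]
Any representation of a point of $T_\sigma$ as a convex combination of vertices of $A_0$ gives $v_\sigma$ weight greater than $1/2$. So the corners are pairwise disjoint, and $v_\sigma$ is the only vertex in $T_\sigma$. They are also relatively open in $A_0$.

\emph{Step 2 (one cut per corner).} Initially, call $\sigma_0$ and all fine cells \emph{unused}. Let $B_i$ be the convex body obtained from $A_i$ by removing the corners of all unused cells, and perform iteration $i$ for $B_i$. The convex set $A_i\setminus A_{i+1}$ misses $B_i$, so it lies in the corner of a single unused cell $\sigma$. That corner was intact, so $v_i=v_\sigma$, and $p_i\in\sigma$ by Lemma~\ref{lem:dual}. Declare $\sigma$ used. Then $B_i\subseteq B_{i+1}\subseteq A_{i+1}$. By Lemma~\ref{lem:enlarge}, the first $k$ iterations are those of the run for $B_k$. Since $|p_i^{(d)}|\le t$,
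\begin{equation}\label{eq:ed}
\|e_d\|_{G_i}^2\le5t^2\max\{i,1\}.
\end{equation}

\emph{Step 3 (the distances stay large).} The first metric is a multiple of the Euclidean one. For fine $\sigma$ we have $v_\sigma+\Delta e_q\in B_0$, while $v_{\sigma_0}$ is at Euclidean distance $\gtrsim t$ from $B_0$. So iteration $0$ uses $\sigma_0$, and $s_0\gtrsim t^2$.

Fix $1\le i<k$ and put $w(p):=\sqrt i\,\|\hat p\|_{G_i^{-1}}$. This convex function is $1/(2t)$-Lipschitz, so it varies by at most $1$ on a fine cell. We claim that $w(c_\sigma)\lesssim1$ for some unused fine cell $\sigma$. From $\sum_{j<i}\|u_j\|_{G_i^{-1}}^2\le q$ we get $\sum_{j<i}w(p_j)^2\lesssim i$. For $i=1$, the fine cell at the origin therefore works, as it is within distance $\lesssim t$ of $p_0$.

For $i\ge2$, there is $L\lesssim1$ such that $V:=\{p\in\Pi:w(p)\le L\}$ contains at least half of the $i-1$ used fine cells. Put $\mu:=20d$, and suppose that $w>\mu L$ on all unused fine cells. Then $V':=\{p\in\Pi:w(p)\le\mu L\}$ has volume at most $2\vol V$. Since unused fine cells exist, some $p'\in\Pi$ has $w(p')=\mu L$. On $(1-\lambda)V+\lambda p'$, the triangle inequality gives $|w-\lambda\mu L|\le L$. For $\lambda=0,3/\mu,6/\mu$ these sets are thus disjoint subsets of $V'$. Their total volume is at least $3(1-6/\mu)^d\vol V\ge2.1\vol V$, a contradiction. This proves the claim.

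An unused fine cell has $\phi_i(\hat c_\sigma)\ge\Delta$ relative to $B_i$. By Lemma~\ref{lem:dual}, $s_i\gtrsim\Delta\sqrt i$.

\emph{Step 4 (hiding a corner).} Apply Lemma~\ref{lem:hidden} to $B_k$ with $v=v_{\sigma_*}$, $g=\hat c_{\sigma_*}/\|\hat c_{\sigma_*}\|$, $e=e_d$ and $\eta=c\Delta/t$, where $c>0$ is small in terms of $q$. Here $g^\top e\gtrsim1$, and $e_d$ is feasible at $v$ because $p^{(d)}>0$ on $\sigma_*$. On $\{g_{\sigma_*}<t/4\}$ the polytope $A_0$ agrees with its tangent cone at $v$. So for large $k$, both sets in~\eqref{eq:corner} lie in $T_{\sigma_*}\subseteq B_k$. Step~3 and~\eqref{eq:ed} give $\eta\|e\|_{G_i}<s_i$ for $i<k$. The resulting body has
\[
E_k\gtrsim\Delta/t\asymp t^{-(d-1)/d}k^{-2/d}.
\]
It is a slice by Lemma~\ref{lem:real}, and its circumradius is $\lesssim1$.
\end{proof}

\subsection{No Regularization: Six or More Objectives}

\begin{theorem}[Failure of convergence]\label{thm:fail}
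Let $q\ge6$ and $W\succ0$. There is a problem satisfying Assumption~\ref{ass:standing} for which the unregularized algorithm has $\inf_kE_k>0$. Its ordering cone is simplicial, and $A_0$ is the intersection of $S(\gamma)$ with $q+1$ supporting halfspaces of $P$.
\end{theorem}

\begin{proof}
Choose orthonormal coordinates in which $e_q$ is an eigenvector of $W$, and write $y=(y',y^{(q)})$. Let
\[
C:=\{y:y'\ge0,\ \one^\top y'\le y^{(q)}\},\qquad\bar w:=e_q,\qquad\gamma:=1 .
\]
In $\R^d$, let $K_0:=\{y'\ge0:\one^\top y'\le4d\}$. Let $K$ be the convex hull of the unit ball centered at $\one$ and the set $\{y'\in K_0:\one^\top y'\ge2d\}$. Near the point $(1-d^{-1/2})\one$ the boundary of $K$ is spherical, so $K$ is curved. Put
\[
A_0:=\{y:y'\ge0,\ 0\le y^{(q)}\le1,\ \one^\top y'\le4d+y^{(q)}\},\qquad B:=\bigl((K\times\{0\})+C\bigr)\cap S(1).
\]
Then $B\subseteq A_0$, and $B$ contains every point of $A_0$ with $\one^\top y'\ge2d$.

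\emph{Step 1 (the normals stay horizontal).} We show by induction that in the run for $B$ every normal has the form $u_i=(u_i',0)$ with $u_i'\in\inte\R^d_+$. Suppose this holds for $i<k$, and let $K_k\times\{0\}$ be the bottom facet of $A_k$. We claim that
\begin{equation}\label{eq:prod}
\phi_k(u)=h_K(u')-h_{K_k}(u')\qquad\text{for all }u.
\end{equation}
If some coordinate of $u'$ is nonpositive, the minima of $u^\top y$ over $A_0$ and of $u'^\top y'$ over $K_0$ are attained at vertices with $y'\ne0$. These lie in $B$ and $K$ respectively, so both sides vanish. If $u'\in\inte\R^d_+$, the minimum of $u'^\top y'$ is $h_K(u')$ on every horizontal section of $B$, and $h_{K_k}(u')$ on every horizontal section of $A_k$. Indeed, points with $\one^\top y'>4d$ can be scaled down into $K$. The last coordinate adds $\min\{0,u^{(q)}\}$ to both support functions, which proves~\eqref{eq:prod}.

The matrix $G_k$ is block diagonal, with a $d\times d$ block $G_k'$, and $K_k\ne K$. By Lemma~\ref{lem:dual} and~\eqref{eq:prod}, the maximizer $u_k$ has last coordinate zero and $u_k'\in\inte\R^d_+$. This completes the induction. In particular, $\|e_q\|_{G_k}=\|e_q\|_W$ for all $k$.

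\emph{Step 2 (the distances stay large).} Put $E_k':=\delta_H(K_k,K)$. By~\eqref{eq:prod}, $s_k^2\ge\lmin(G_k')(E_k')^2$. Apply Lemma~\ref{lem:cover} to $K$, in dimension $d\ge5$. If $E_k'\le E^*$, then $s_k^2\ge c_K(E_k')^{2-(d-1)/2}\ge c_K$. Otherwise $s_k^2\ge\lmin(W)(E^*)^2$. Thus $\inf_ks_k>0$.

\emph{Step 3 (hiding a corner).} The direction $e_q$ is feasible at the vertex $v=4d\,e_1$ of $A_0$, and $B$ contains a relative neighborhood of $v$. For one small $\eta>0$, Lemma~\ref{lem:hidden} therefore applies for all $k$ at once. It gives a body $A$ with $\inf_kE_k>0$. By Lemma~\ref{lem:real} with $Y=K\times\{0\}$, this body is a slice. It still touches every facet of $A_0$.
\end{proof}

\subsection{No Regularization: Three to Five Objectives}

Put $\beta_q:=(6-q)/(2(q-1))$. For $q\ge3$ this is smaller than $2/(q-1)$.

\begin{theorem}[Exact worst-case exponent]\label{thm:slow}
Let $3\le q\le5$ and $W\succ0$. There is a problem satisfying Assumption~\ref{ass:standing}, with $C=\R^q_+$ and the standard initial simplex $A_0=\R^q_+\cap S(\gamma)$, on which the unregularized algorithm has the following property: for every $\beta>\beta_q$, we have $E_k\ge k^{-\beta}$ for infinitely many $k$.
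\end{theorem}

The theorem follows by repeating a construction that can be carried out in any unresolved corner.

\begin{proposition}[Slow progress in a corner]\label{prop:slow}
Let $3\le q\le5$, $W\succ0$ and $\beta>\beta_q$. Let $B$ be a convex body properly contained in a polytope $A_0$. For every sufficiently large $k$ there is a convex body $A$, not a polytope, with $B\subseteq A\subseteq A_0$, whose unregularized run has $E_k\ge2k^{-\beta}$.
\end{proposition}

\begin{proof}
In this proof, implied constants may depend on all fixed data, but not on $i$, $j$ or $k$. We take $R:=\operatorname{diam}A_0$. Fix $\delta\in(0,1/9)$ so small that
\[
\beta':=\frac{5-5\delta}{d(2-3\delta)}-\frac12\in(0,\beta).
\]
This is possible because $\beta'\to\beta_q>0$ as $\delta\to0$. Put
\[
t_j:=2^{-j},\qquad\Delta_j:=t_j^{(5-5\delta)/d},\qquad N_j:=t_j^{(1+\delta)/2}\Delta_j^{-d/2}=t_j^{-2+3\delta}.
\]
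Then $\Delta_j\sqrt{N_j}=N_j^{-\beta'}$. Since $d\le4$, we also have $\Delta_j=o(t_j^{1+\delta})$.

\emph{Step 1 (a curved patch).} Translate a vertex of $A_0$ outside $B$ to the origin. The tangent and normal cones there are dual to each other and solid, so their interiors meet. Choose orthonormal coordinates with $e_q$ in both interiors. Replace $B$ by its convex hull with the other vertices of $A_0$; it still misses the origin. For any body between $B$ and $A_0$, the gap vanishes outside the normal cone at the origin. So all $p_i$ are defined, and $\phi_i(\hat p)$ vanishes outside a fixed bounded set.

Since $f_B(0)<0$, there are $\eta_1>0$ and $\rho\in(0,1)$ such that $\eta_1e_q\in\inte A_0$ and $f_B<-\eta_1$ on $Q:=[-2\rho,2\rho]^d$. Let
\[
F(p):=-\eta_1+\eta_2\Bigl(\sum_{l<d}(p^{(l)})^2+|p^{(d)}|^{1+\delta}\Bigr),
\]
and let $y(p)$ be the point for which $\ell_{y(p)}$ is tangent to $F$ at $p$. Fix $\eta_2>0$ so small that $y(Q)\subset\inte A_0$. The body $B^*:=\conv(B\cup y(Q))$ satisfies $f_{B^*}=F$ on $Q$.

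For $j\ge j_0$, with $j_0$ large, define boxes in $Q$ and norms on $\R^d$ by
\[
Q_j:=[-\rho-\sqrt{t_j},\rho+\sqrt{t_j}]^{d-1}\times[-t_j,t_j],\qquad|p|_j^2:=\sum_{l<d}(p^{(l)})^2+t_j^{\delta-1}(p^{(d)})^2 .
\]
There is $c>0$, independent of $j$ and $j_0$, such that $F-c|\cdot|_j^2$ is convex on $Q_j$. With $L:=\sqrt{8/c}$, this gives the following locality property.
\begin{quote}
(L) Let $f$ be convex on $\R^d$ with $f=F$ on $Q_j$, and let $\ell$ be affine with $\ell\le F+2\Delta_j$ on $Q_j$. If the set $\{\ell\ge f\}$ contains a point $p\in Q_{j+1}$, then it lies in the ball $\{p':|p'-p|_j\le L\sqrt{\Delta_j}\}$, and this ball lies in $\inte Q_j$.
\end{quote}
Indeed, the $|\cdot|_j$-distance from $Q_{j+1}$ to the boundary of $Q_j$ is at least $t_j^{(1+\delta)/2}/4$, which exceeds $L\sqrt{\Delta_j}$. If $p'\in Q_j$ belongs to $\{\ell\ge f\}$, then at the midpoint of $p$ and $p'$ we have $2\Delta_j\ge\ell-F\ge c|p-p'|_j^2/4$. So $p'$ is in the ball. The set $\{\ell\ge f\}$ is convex, and hence cannot leave $Q_j$.

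\emph{Step 2 (confining the normals).} We enlarge the body in stages, maintaining $f_{B_j}=F$ on $Q_j$. Put $B_{j_0}:=B^*$ and $k_{j_0}:=0$. In stage $j$, continue the run for $B_j$ until the first index $k_{j+1}\ge k_j$ at which
\begin{equation}\label{eq:stage}
f_{A_{k_{j+1}}}\le f_{B_j}+\Delta_j\quad\text{on }\R^d .
\end{equation}
Then set
\[
B_{j+1}:=\{y\in A_{k_{j+1}}:\ell_y\le F\text{ on }Q_{j+1}\}.
\]
We have $B_j\subseteq B_{j+1}\subseteq A_{k_{j+1}}$ and $f_{B_{j+1}}=F$ on $Q_{j+1}$. By Lemma~\ref{lem:enlarge}, the past iterations belong to the run for $B_{j+1}$. Theorem~\ref{thm:main}(ii) gives $f_{A_i}-f_{B_j}\lesssim i^{-1/8}$ in the run for $B_j$. Hence every stage ends, and $k_{j+1}\lesssim\Delta_j^{-8}$.

Let $p\notin Q_j$, and let $v$ be a vertex of $A_{k_{j+1}}$ with $\ell_v(p)=f_{A_{k_{j+1}}}(p)\ge f_{B_j}(p)$. By~\eqref{eq:stage} and (L),
\begin{equation}\label{eq:frozen}
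\ell_v<F\quad\text{on }Q_{j+1}.
\end{equation}
So $v\in B_{j+1}$. Consequently, in stage $j+1$ the gap $\phi_i(\hat p)$ vanishes for $p\notin Q_j$, and all $p_i$ lie in $Q_j$.

\emph{Step 3 (density of the normals).} Let $p\in Q_{j+1}$ and $y:=y(p)-2\Delta_je_q$, so that $\ell_y=\ell_{y(p)}+2\Delta_j$. The point $y$ lies in $A_0$, but by~\eqref{eq:stage} not in $A_{k_{j+1}}$. It violates a cut, so $\ell_y(p_i)>f_{B_j}(p_i)$ for some $i<k_{j+1}$. By (L), $p_i\in Q_j$ and $|p_i-p|_j\le L\sqrt{\Delta_j}$. Thus $Q_{j+1}$ is covered by balls of this radius around such $p_i$. Each ball has volume $\asymp\vol(Q_{j+1})/N_j$.

Let $\xi\in\R^q$ and $\mu:=\max_{p\in Q_j}|\hat p^\top\xi|$. The boxes $Q_j$ and $Q_{j+1}$ are concentric, with side ratios at most $2$. So $|\hat p^\top\xi|\ge\mu/4$ on a fraction at least $4^{-d}$ of $Q_{j+1}$. Across one ball, $\hat p^\top\xi$ varies by at most $\mu/8$, because $\Delta_j=o(t_j^{1+\delta})$ and $j_0$ is large. Hence $|u_i^\top\xi|\gtrsim\mu$ for $\gtrsim N_j$ indices $i<k_{j+1}$. As $\xi$ is arbitrary,
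\[
k_{j+1}\gtrsim N_j,\qquad\max_{p\in Q_j}\|\hat p\|_{G_i^{-1}}\lesssim N_j^{-1/2}\quad(i\ge k_{j+1}).
\]
Now let $j>j_0$ and $k_j\le i<k_{j+1}$, and put $w_i:=\max_{p\in Q_{j-1}}\|\hat p\|_{G_i^{-1}}$. Stage $j$ has not ended, so the gap exceeds $\Delta_j$ somewhere in $Q_{j-1}$. With Lemma~\ref{lem:dual} and $i\gtrsim N_j$, we obtain
\begin{equation}\label{eq:level}
w_i\lesssim N_j^{-1/2},\qquad s_i\ge\Delta_j/w_i\gtrsim N_j^{-\beta'}\gtrsim i^{-\beta'}.
\end{equation}

\emph{Step 4 (the metric stays bounded in the direction $e_d$).} Put $m_j:=k_{j+1}t_j^2$ and $Z_j:=1+\sum_{l=j_0}^jm_l$. By Step~2,
\begin{equation}\label{eq:Z}
\|e_d\|^2_{G_i}\lesssim Z_j\qquad(i\le k_{j+1}).
\end{equation}
We show that $Z_j$ is bounded. Let $j$ be large, and write $n:=k_{j+1}$. If $n\le2k_j$, then $m_j\le m_{j-1}/2$. Otherwise stage $j$ has more than $n/2$ iterations. During the stage $\det W\le\det G_i\le(2n)^q$, and $\log n\lesssim j$. So there are $k_j\le a<b\le n$ with $\det G_b\le2\det G_a$ and $b-a\gtrsim n/j$.

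For $a\le i<b$ we have $s_i\ge s:=\Delta_j/w_a$. Every unit vector $\xi$ satisfies $\max_{p\in Q_{j-1}}|\hat p^\top\xi|\gtrsim t_j$, so $w_a\gtrsim t_j/\sqrt{\lmin(G_a)}$. Since $\Delta_j=o(t_j)$, it follows that $s\le R\sqrt{\lmin(G_a)}$, and Proposition~\ref{prop:phase} applies.

To estimate the determinant, note that by~\eqref{eq:top} and~\eqref{eq:Z} we have $G_a\preceq\bar G$ for a diagonal matrix $\bar G$ whose $d$th entry is $\asymp Z_j$ and whose other entries are $4n$. As $Z_j\ge nt_j^2$, we have $\|\hat p\|^2_{\bar G^{-1}}\lesssim1/n$ on $Q_{j-1}$. Choosing $p$ that attains $w_a$ gives
\[
\frac{\det G_a}{\det\bar G}\le\lmin\bigl(\bar G^{-1/2}G_a\bar G^{-1/2}\bigr)\le\frac{\|\hat p\|^2_{\bar G^{-1}}}{\|\hat p\|^2_{G_a^{-1}}}\lesssim\frac1{nw_a^2}.
\]
Thus $\det G_a\lesssim Z_jn^{d-1}w_a^{-2}$. Now~\eqref{eq:phase} and~\eqref{eq:level} yield
\[
n^{6-d}\lesssim j^{13}Z_j\Delta_j^{-2d}w_a^{2d-2}\lesssim j^{13}Z_j\Delta_j^{-2d}N_j^{1-d}=j^{13}Z_j\,t_j^{-2(6-d)+(13-3d)\delta}.
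\]
Since $2\le d\le4$, this gives $m_j\lesssim2^{-\delta j/5}Z_j^{1/2}$. Together with the alternative $m_j\le m_{j-1}/2$, induction shows that this bound holds for all $j$. Summing it gives $Z_j\lesssim1+Z_j^{1/2}$. So $Z_j$ is bounded, and
\begin{equation}\label{eq:bounded}
\sup_i\|e_d\|_{G_i}<\infty .
\end{equation}

\emph{Step 5 (hiding a corner).} Let $B_\infty$ be the closure of $\bigcup_jB_j$. By Lemma~\ref{lem:enlarge}, the iterations constructed above form the run for $B_\infty$. Put $k^*:=k_{j_0+1}$. The function $f_{A_{k^*}}$ is piecewise linear and $F$ is strictly convex. So there is $p^*$ within distance $\rho/4$ of $(0,\dots,0,\rho)$ with $f_{A_{k^*}}(p^*)>F(p^*)$. Let $v$ be a vertex of $A_{k^*}$ attaining $f_{A_{k^*}}(p^*)$. Then $v\notin B^*$. By~\eqref{eq:frozen}, the body $B_\infty$ contains a neighborhood of $v$ relative to $A_{k^*}$.

The function $F$ is strongly convex on $Q$ in the Euclidean norm. The proof of (L) therefore places $\{\ell_v\ge f_{B^*}\}$ within distance $\rho/4$ of $p^*$, if $j_0$ is large. This set contains every $p$ for which $\hat p$ is in the normal cone of $A_{k^*}$ at $v$. A pointed convex cone with a nonempty bounded section $\{u^{(q)}=1\}$ is generated by that section. So every nonzero normal at $v$ has a positive $d$th coordinate, and $e_d$ is a feasible direction at $v$.

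Apply Lemma~\ref{lem:hidden} to the run for $B_\infty$ started at $A_{k^*}$, with $e=e_d$, a fixed $g$, and $\eta$ a small constant multiple of $k^{-\beta'}$. Its hypotheses hold for large $k$ by~\eqref{eq:level} and~\eqref{eq:bounded}. For large $k$ the resulting body $A$ contains $B^*$, so by Lemma~\ref{lem:enlarge} the first $k^*$ iterations are also unchanged. Hence $E_k\gtrsim k^{-\beta'}$, which gives $E_k\ge2k^{-\beta}$ for large $k$. Finally, $B^*\subseteq A\subseteq B_\infty$ implies $f_A=F$ on $[-\rho,\rho]^{d-1}\times\{0\}$. As $d\ge2$, the body $A$ is not a polytope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $\bar w=\one$ and $\gamma=3$, and choose numbers $b_n$ decreasing strictly to $\beta_q$. Put $D_0:=\{y\in A_0:\one^\top y\ge1\}$ and $K_0:=0$. Suppose that $D_n$ is properly contained in the polytope $A_{K_n}$ of its run. Apply Proposition~\ref{prop:slow} to this pair, with starting matrix $G_{K_n}$ and exponent $b_n$. We obtain an integer $r_n>n$ and a body $D_{n+1}$, not a polytope, with
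\[
D_n\subseteq D_{n+1}\subseteq A_{K_n},\qquad\delta_H(A_{K_n+r_n},D_{n+1})\ge2r_n^{-b_n}.
\]
By Lemma~\ref{lem:enlarge}, the first $K_n$ iterations are unchanged. By Theorem~\ref{thm:main}(ii), there is $K_{n+1}>K_n+r_n$ with $\delta_H(A_{K_{n+1}},D_{n+1})\le r_n^{-b_n}$. Since $D_{n+1}\ne A_{K_{n+1}}$, the construction continues.

Let $A$ be the closure of $\bigcup_nD_n$. Then $D_{n+1}\subseteq A\subseteq A_{K_{n+1}}$ for every $n$, so all these iterations form the run for $A$. The triangle inequality gives
\[
E_{K_n+r_n}\ge r_n^{-b_n}\ge(K_n+r_n)^{-b_n}.
\]
For any $\beta>\beta_q$ we have $b_n<\beta$ for all large $n$. By Lemma~\ref{lem:real} with $Y=\{0\}$, the body $A$ is a slice.
\end{proof}

\section{Conclusion}\label{sec:concl}

The concentration of cut-normals that makes the adaptive metric ill-conditioned also limits the number of cuts. With two objectives the effects cancel, and regularization is unnecessary. With more objectives the loss is $\varepsilon_0^{-(q-2)/(2(q-1))}$. Without regularization the worst-case exponent is the one obtained by putting $\varepsilon_0=1/k$, and it reaches zero at $q=6$. Regularization is therefore a real requirement of the algorithm, although a decaying amount is enough for convergence: by Theorem~\ref{thm:main}(i), the parameter $\varepsilon_0k^{-\alpha}$ with $\alpha\in[0,1]$ works whenever $\alpha(q-2)<4$.

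\subsection{Open Questions}

The problem and the initial polytope in Theorem~\ref{thm:sharp} depend on $k$. That theorem shows that the nonasymptotic estimate is optimal, but it does not decide whether the same power of $\varepsilon_0$ is needed for $\limsup_kk^{2/(q-1)}E_k$ on a fixed problem. We also do not know whether Corollary~\ref{cor:disp} holds for $q\ge6$, or whether convergence can fail for $C=\R^q_+$, $W=I$ and the standard initial simplex. Like~\cite{Als}, our analysis assumes exact scalarizations and a farthest vertex at every iteration.

\begin{thebibliography}{99}
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24 (2011).
\bibitem{Als} M.~Alshahrani. Adaptive metrics for norm-minimization-based outer approximation in convex vector optimization. arXiv:2605.14320 (2026), revised version of July 2026.
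\bibitem{AlsP} M.~Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324 (2026).
\bibitem{AlsB} M.~Alshahrani. On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization. arXiv:2606.05617 (2026).
\bibitem{AUU22} \c{C}.~Ararat, F.~Ulus, M.~Umer. A norm minimization-based convex vector optimization algorithm. \emph{J. Optim. Theory Appl.} 194 (2022), 681--712.
\bibitem{AUU24} \c{C}.~Ararat, F.~Ulus, M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. \emph{SIAM J. Optim.} 34 (2024), 2700--2728.
\bibitem{AFM} S.~Arya, G.~D.~da Fonseca, D.~M.~Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648 (2023).
\bibitem{AM} S.~Arya, D.~M.~Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586 (2023).
\bibitem{Benson} H.~P.~Benson. An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. \emph{J. Global Optim.} 13 (1998), 1--24.
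\bibitem{BI} E.~M.~Bronshtein, L.~D.~Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16 (1975), 852--853.
\bibitem{Dudley} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10 (1974), 227--236.
\bibitem{ESS} M.~Ehrgott, L.~Shao, A.~Sch\"obel. An approximation algorithm for convex multi-objective programming problems. \emph{J. Global Optim.} 50 (2011), 397--416.
\bibitem{Kamenev} G.~K.~Kamenev. Efficient algorithms for approximation of nonsmooth convex bodies. \emph{Comput. Math. Math. Phys.} 39 (1999), 423--427.
\bibitem{LRU} A.~L\"ohne, B.~Rudloff, F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. \emph{J. Global Optim.} 60 (2014), 713--736.
\bibitem{LBK} A.~V.~Lotov, V.~A.~Bushenkov, G.~K.~Kamenev. \emph{Interactive Decision Maps: Approximation and Visualization of Pareto Frontier}. Springer, 2004.
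\bibitem{Minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29 (1962), 341--346.
\bibitem{NY} A.~S.~Nemirovsky, D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48 (1992), 337--361.
\end{thebibliography}
\end{document}
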